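# The Identifying Power of Threshold Crossing in the Presence of Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartalotti, Kédagni and Possebom (2023) bound treatment effects for the always-observed by trimming the outcome distribution at each level of latent resistance to treatment and then integrating. We ask whether these bounds need the threshold-crossing model that defines that resistance. We maintain instrument independence and monotone sample selection. The data are compatible with threshold crossing and have a full-support propensity score, regular positive outcome densities and a continuous trimming point. The bound on the average treatment effect remains valid without threshold crossing if and only if the trimming point is monotone in the propensity score. The bounds for the treated and the untreated remain valid if and only if it is constant. The bound for a policy that raises the propensity score never does. We also compute the exact rate at which each sharp bound deteriorates when a small share of individuals violates threshold crossing. Under an additional overlap condition, ironing the trimming point gives the sharp bound on the average effect with unrestricted treatment choice.

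## 1 Introduction

Marginal treatment effect (MTE) analysis assumes that an individual takes treatment when the propensity score exceeds her latent resistance. This threshold-crossing model is equivalent to the monotonicity condition of Imbens and Angrist (1994), as shown by Vytlacil (2002). It is doubtful in many applications. If randomly assigned caseworkers admit applicants to a training program, it requires all caseworkers to rank the applicants in the same order. Frandsen, Lefgren and Leslie (2023) discuss this problem for judges.

When outcomes are always observed, the assumption is often dispensable. If it is compatible with the data, it does not tighten the bounds on the average treatment effect (Balke and Pearl, 1997; Heckman and Vytlacil, 2001; Kitagawa, 2021; Bai et al., 2024). Kolesár, Montiel Olea and Roth (2026) reach the same conclusion for a class of policy counterfactuals. Sigstad (2024) shows that standard integrals of the MTE keep their interpretation under much weaker conditions.

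In this paper, we ask whether this robustness survives sample selection. Bartalotti, Kédagni and Possebom (2023), henceforth BKP, apply the trimming procedure of Lee (2009) at each level $v$ of resistance. Integrating over $v$ gives sharp bounds on average effects for the always-observed. The parameters can be defined without a latent resistance, but the bounds use it as if it were a covariate.

The answer depends on one identified function, the outcome level $q(v)$ at which BKP trim. We call it the *trimming path*. Our results maintain instrument independence and monotone sample selection. They concern data that are compatible with threshold crossing and satisfy the support and regularity conditions of Section 2.

Our first result determines when BKP's lower bound is valid with unrestricted treatment choice. For the average treatment effect ($ATE^{OO}$), this happens exactly when $q$ is monotone. For the effects on the treated and the untreated, it happens exactly when $q$ is constant. For a policy that raises the propensity score, it never happens. Upper bounds are symmetric.

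Our second result measures the damage. We allow a share $\delta$ of the population to choose treatment arbitrarily and compute the derivative of the sharp bound at $\delta=0$. For the $ATE^{OO}$, it is an explicit measure of the variation of $q$ in excess of that of a monotone path.

Finally, we derive sharp bounds on the $ATE^{OO}$ for positive $\delta$. Under an overlap condition, the sharp bound with unrestricted treatment choice trims at an ironed version of $q$. If $q$ begins by rising from its minimum, partial ironing is sharp for all small $\delta$. It is sharp for every $\delta$ if, in addition, the dips of $q$ are shallow.

It is known that monotonicity can be informative about the joint distribution of potential outcomes. Kamat (2019) shows this for binary variables. Bai, Shaikh and Vytlacil (2026) quantify the gain by linear programming in discrete models. With discrete data, bounds without monotonicity can be computed numerically from the characterization of Song et al. (2024). Noack (2021) studies the sensitivity of the LATE to the share of defiers. Relative to this work, we obtain necessary and sufficient conditions and explicit formulas for trimming bounds, with continuous outcomes and instruments.

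Section 2 presents the model and Section 3 the identification results. Section 4 gives examples, Section 5 treats discrete instruments and limited support, and Section 6 concludes. Validity is proved in the text and sharpness in the appendix.

## 2 Analytical Framework

The researcher observes $(Y,S,D,Z)$, where $D$ is a binary treatment, $Z$ is an instrument, and

$$
S=S_1D+S_0(1-D),\qquad Y=S\,\{Y_1^*D+Y_0^*(1-D)\}.
$$

In the training example, $S_d$ is potential employment and $Y_d^*$ is the potential wage. Write $Y_d=S_dY_d^*$, $W_d=(S_d,Y_d)$ and $W=(W_0,W_1)$. The propensity score is $P=\mathbb P[D=1\mid Z]$. Each individual also has a latent resistance $V$ and a latent indicator $T$. We call those with $T=1$ *violators*.

**Assumption 1 (Random Assignment and Monotone Sample Selection).** $Z$ is independent of $(W,V,T)$, and $S_1\ge S_0$.

**Assumption 2 (Threshold Crossing up to a Share $\delta$).** $D=\mathbb 1\{V\le P\}$ whenever $T=0$, and $\mathbb P[T=1]\le\delta$.

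Assumption 1 leaves three groups: the always-observed ($OO$, with $S_0=1$), those observed only when treated ($NO$, with $S_1>S_0$), and the never-observed.

Let $\mathcal M(\delta)$ be the set of laws of $(W,V,T,D,Z)$ that satisfy both assumptions and generate the observed distribution. We call its elements *structures*. The set $\mathcal M(0)$ corresponds to the main model of BKP, while $\mathcal M(1)$ leaves treatment choice unrestricted. To separate identifying power from refutation, we consider data that do not reject $\mathcal M(0)$.

**Assumption 3 (Compatible Data and Full Support).** $\mathcal M(0)$ contains a structure with $\mathbb E|Y_0|+\mathbb E|Y_1|<\infty$. The score $P$ has a density $f_P$ that is positive almost everywhere on $[0,1]$.

In that structure $V$ is uniform. Let $\mu_d^v$ be the law of $W_d$ given $V=v$. For every Borel set $B$,

$$
\mathbb P[(S,Y)\in B,D=1\mid Z]=\int_0^P\mu_1^v(B)\,dv,\qquad
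\mathbb P[(S,Y)\in B,D=0\mid Z]=\int_P^1\mu_0^v(B)\,dv. \tag{2.1}
$$

Thus $\mu_0^v$ and $\mu_1^v$ are derivatives of observed probabilities. From now on we treat them as features of the data. We write $\mu[f]$ for the integral of $f$ against a measure $\mu$, and set

$$
\pi_d(v)=\mu_d^v[S_d=1],\qquad \Gamma(v,x)=\mu_1^v[S_1=1,\,Y_1\le x].
$$

**Assumption 4 (Regularity).** On $\{S_d=1\}$, the outcome has a density $g_d(y,v)$ under $\mu_d^v$, which vanishes outside an open interval $\mathcal Y$. For each compact $C\subset\mathcal Y$, both densities are bounded and bounded away from zero on $C\times[0,1]$. The difference $\pi_1-\pi_0$ is bounded away from zero. The trimming path $q:[0,1]\to\mathcal Y$, defined by $\Gamma(v,q(v))=\pi_0(v)$, is continuous.

Our target parameters have the form

$$
\theta_w=\frac{\mathbb E[\Omega\,\tau]}{\mathbb E[\Omega\,S_0]},\qquad \tau=S_0(Y_1-Y_0),\qquad \Omega=\kappa+\ell(P)D,
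$$

where $\kappa$ is a constant and $\ell$ is bounded. The associated MTE weight is $w(v)=\kappa+\int_v^1\ell f_P\,dp$. We require $w\ge0$ and $m_w:=\int_0^1w\pi_0\,dv>0$. Table 1 lists the leading cases.

**Table 1: Target parameters**

| Parameter | $\Omega$ | $w(v)$ |
|---|---|---|
| $ATE^{OO}$ | $1$ | $1$ |
| $ATT^{OO}$ | $D$ | $\mathbb P[P\ge v]$ |
| $ATU^{OO}$ | $1-D$ | $\mathbb P[P<v]$ |
| $PRTE^{OO}$ | $D\,\{f_{\rm new}(P)-f_{\rm old}(P)\}/f_P(P)$ | $F_{\rm old}(v)-F_{\rm new}(v)$ |

In the last row, a policy reweights the instrument according to $P$. It moves the distribution of $P$ from $F_{\rm old}$ to a stochastically larger $F_{\rm new}\neq F_{\rm old}$.

We study the sharp lower bound

$$
L_w(\delta)=\inf_{\mathcal M(\delta)}\theta_w ,
$$

dropping the subscript when $w\equiv1$. Results for upper bounds follow by applying the assumptions and propositions to $-Y$.

## 3 Identification Results

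Subsections 3.1 and 3.2 provide two stepping stones. Subsection 3.3 derives bounds that are valid for any $\delta$. Subsection 3.4 characterizes the identifying power of threshold crossing, and Subsection 3.5 gives sharp bounds for positive $\delta$.

### 3.1 What Is Identified without Threshold Crossing

Take any structure in $\mathcal M(1)$ and a bounded function $f$. By independence, $\mathbb E[f(W_1)D\mid P=p]$ differs from $\mathbb E[f(W_1)]$ by at most $(1-p)\sup|f|$. Letting $p\to1$ in (2.1) identifies the law of $W_1$. Letting $p\to0$ identifies the law of $W_0$. Subtracting the second equation in (2.1) then gives the law of $W_0$ among the treated. Monotone convergence extends these statements to integrable $f$.

**Lemma 1.** *Under Assumption 3, every structure in $\mathcal M(1)$ satisfies, for $d\in\{0,1\}$, integrable $f$ and almost every $p$,*

$$
\mathbb E[f(W_d)]=\int_0^1\mu_d^v[f]\,dv,\qquad \mathbb E[f(W_d)D\mid P=p]=\int_0^p\mu_d^v[f]\,dv .
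$$

In particular, $\mathbb E[\Omega S_0]=m_w$ in every structure. Since $\mathcal M(\delta)$ is convex, the identified set for $\theta_w$ is an interval.

Without sample selection, Lemma 1 point-identifies every parameter in Table 1, however treatment is chosen. With sample selection, $\tau$ contains the product $S_0Y_1$, which involves both $W_0$ and $W_1$.

### 3.2 Trimming at an Arbitrary Point

Checking the three latent groups shows that, for every $x\in\mathbb R$,

$$
\tau=S_0(x-Y_0)-S_1(x-Y_1)_++R(x), \tag{3.1}
$$

where

$$
R(x)=S_0(Y_1-x)_++(S_1-S_0)(x-Y_1)_+\ \ge 0 .
$$

The remainder vanishes for $OO$ individuals below $x$ and for $NO$ individuals above $x$. Each of the other two terms in (3.1) involves only one of $W_0$ and $W_1$. For bounded Borel $t:[0,1]\to\mathbb R$, define the identified quantities

$$
\Lambda(x,v)=\mu_0^v[S_0(x-Y_0)]-\mu_1^v[S_1(x-Y_1)_+],\qquad J_w(t)=\int_0^1w(v)\Lambda(t(v),v)\,dv .
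$$

The function $\Lambda(\cdot,v)$ is concave and 1-Lipschitz. Under Assumption 4, its derivative is $\pi_0(v)-\Gamma(v,x)$, so it is maximized at $q(v)$. The maximum is $\pi_0(v)$ times BKP's lower bound on the always-observed MTE at $v$. Their Propositions 2 and 4 therefore read

$$
L_w(0)=J_w(q)/m_w. \tag{3.2}
$$

Writing a trimmed mean as a maximum over $x$ is due to Rockafellar and Uryasev (2000). Ji, Lei and Spector (2023) use such dual representations with observed covariates, where any choice of trimming point gives a valid bound. Here that is no longer true when $\delta>0$.

### 3.3 Bounds with a Share of Violators

For $r:[0,1]\to\mathbb R$, let $TV^-(r)$ be the supremum over partitions of $\sum_i(r(u_{i-1})-r(u_i))_+$. This is the downward variation of $r$. The upward variation is $TV^+(r)=TV^-(-r)$. We have

$$
\sup_{j\ge0,\ u_0<\dots<u_{2j}}\{-r(u_0)+r(u_1)-\dots-r(u_{2j})\}=TV^-(r)-r(0). \tag{3.3}
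$$

Indeed, adding $r(0)$ to an alternating sum gives a sum of decrements over disjoint intervals. Every sum of decrements takes this form after adjacent intervals are merged.

Call $t$ a *path* if it is bounded, Borel and continuous almost everywhere. Define

$$
\rho_w(t)=\sup_{y\in\mathcal Y,\ \sigma=\pm1}\{TV^-(r_{y,\sigma})-r_{y,\sigma}(0)\},\qquad r_{y,\sigma}(v)=w(v)\,[\sigma(y-t(v))]_+ .
$$

If Assumption 4 is not imposed, take $\mathcal Y=\mathbb R$. The function $r_{y,\sigma}$ is the weighted remainder of an individual with $Y_1=y$, who belongs to $OO$ if $\sigma=1$ and to $NO$ if $\sigma=-1$. One of the two signs gives $r_{y,\sigma}(0)=0$, so $\rho_w(t)\ge0$.

We now show that a violator costs at most $\rho_w(t)$. Fix a structure in $\mathcal M(\delta)$, let $U=(W,V,T)$, and let $e(p,U)=\mathbb P[D=1\mid P=p,U]$. On the grid $v_k=k/n$, set

$$
e_0=0,\qquad e_k=n\int_{v_{k-1}}^{v_k}e(p,U)\,dp\quad(1\le k\le n),\qquad e_{n+1}=1,
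$$

and $\Delta_k=e_{k+1}-e_k$. Independence and Lemma 1 give

$$
\mathbb E[f(W_d)\Delta_k]=\int_0^1\phi_k(v)\,\mu_d^v[f]\,dv,\qquad \phi_k(v)=(1-n|v-v_k|)_+ .
$$

Evaluate (3.1) at $x=t(v_k)$, multiply by $w(v_k)\Delta_k$, sum over $k=0,\dots,n$ and take expectations:

$$
\mathbb E\Big[\tau\sum_kw(v_k)\Delta_k\Big]
=\int_0^1\sum_k\phi_k(v)w(v_k)\Lambda(t(v_k),v)\,dv
+\mathbb E\Big[\sum_kw(v_k)R(t(v_k))\Delta_k\Big]. \tag{3.4}
$$

We treat the three terms in turn.

*The left side.* Let $w_n$ be the linear interpolant of $w$ on the grid. Summation by parts gives $\sum_kw(v_k)\Delta_k=\kappa-\int_0^1e(p,U)w_n'(p)\,dp$. Since $w_n'\to-\ell f_P$ in $L^1$, this converges uniformly to $\mathbb E[\Omega\mid U]$. The left side of (3.4) thus tends to $m_w\theta_w$.

*The first term on the right.* The $\phi_k$ sum to one and $t$ is continuous almost everywhere. By dominated convergence, this term tends to $J_w(t)$.

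*The last term.* If $T=0$, then $e(p,U)$ is nondecreasing in $p$. Every $\Delta_k$ is then nonnegative, and so is the sum. If $T=1$, the sum is affine in $(e_1,\dots,e_n)\in[0,1]^n$, so it is minimized at a vertex. At a vertex, the nonzero $\Delta_k$ alternate as $+1,-1,\dots,+1$. By (3.3), the sum is at least $-\rho_w(t)$.

This proves the following result, with the convention $0\cdot\infty=0$.

**Proposition 1.** *Under Assumption 3, for every path $t$ and every $\delta\in[0,1]$,*

$$
L_w(\delta)\ \ge\ \frac{J_w(t)-\delta\,\rho_w(t)}{m_w}.
$$

**Remark 1.** When $w\equiv1$, each $r=r_{y,\sigma}$ is a nonnegative, monotone, 1-Lipschitz transformation of $t$. Since $TV^-(r)-r(0)=TV^+(r)-r(1)$, it follows that

$$
\rho(t)\le\min\{TV^-(t),\,TV^+(t)\}. \tag{3.5}
$$

Every monotone path therefore gives a bound on the $ATE^{OO}$ that is valid under arbitrary treatment choice. The best constant path gives the bound of Lee (2009), computed from the laws of $W_0$ and $W_1$. We denote that bound by $L^{\rm Lee}$.

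### 3.4 The Identifying Power of Threshold Crossing

The penalty in Proposition 1 cannot be reduced for small $\delta$. Consider violators who enter treatment when the propensity score reaches $u_0$, leave at $u_1$, return at $u_2$, and so on. If there are few of them, their exits can be masked by the entry of other individuals, and the data do not change. Each violator then lowers the target by the alternating sum in (3.3). The appendix makes this construction precise.

**Proposition 2.** *Under Assumptions 3 and 4,*

$$
\lim_{\delta\downarrow0}\frac{L_w(0)-L_w(\delta)}{\delta}=\frac{\rho_w(q)}{m_w}\in[0,\infty].
$$

*If $\rho_w(q)=0$, then $L_w(1)=L_w(0)$. Otherwise, $L_w(\delta)<L_w(0)$ for every $\delta>0$.*

BKP's bound thus either withstands arbitrary treatment choice or fails for every positive share of violators. Evaluating $\rho_w(q)$ tells us which case applies.

**Proposition 3.** *Let Assumptions 3 and 4 hold.*

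*(i) For the $ATE^{OO}$,*

$$
\rho(q)=\max\big\{TV^+(q)-[\max q-q(0)],\ \ TV^-(q)-[q(0)-\min q]\big\}. \tag{3.6}
$$

*Moreover,*

$$
\begin{aligned}
L^{\rm Lee}&=L(1)=L(0)&&\text{if $q$ is constant,}\\
L^{\rm Lee}&<L(1)=L(0)&&\text{if $q$ is monotone and not constant,}\\
L^{\rm Lee}&<L(1)<L(0)&&\text{if $q$ is not monotone.}
\end{aligned}
$$

*(ii) For the $ATT^{OO}$ and the $ATU^{OO}$, $L_w(1)=L_w(0)$ if and only if $q$ is constant.*

*(iii) For the $PRTE^{OO}$, $L_w(\delta)<L_w(0)$ for every $\delta>0$.*

**Remark 2.** Lee's bound is what a randomized experiment with perfect compliance would deliver. Part (i) shows that whenever intermediate propensity scores improve on that experiment under threshold crossing, they also do so without it. When $q$ is monotone, the whole improvement is retained.

### 3.5 Sharp Bounds by Ironing

We now focus on the $ATE^{OO}$. When $q$ is not monotone, Remark 1 suggests using the best monotone path. Let $\bar q$ maximize $J$ over nondecreasing paths. Lemma 3 in the appendix shows that it exists, and strict concavity on $\mathcal Y$ makes it unique almost everywhere. This is ironing in the sense of Myerson (1981).

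**Proposition 4.** *Under Assumptions 3 and 4, $L(1)\ge J(\bar q)/m$. This bound is sharp if, for almost every $y$,*

$$
\int_0^1g_1(y,v)\,\mathbb 1\{q(v)<y\le\bar q(v)\}\,dv\ \le\ \int_0^1g_1(y,v)\,\mathbb 1\{\bar q(v)<y\}\,dv. \tag{3.7}
$$

Condition (3.7) involves only identified quantities. At each outcome level, the mass that ironing stops trimming must not exceed the mass that is trimmed after ironing.

For intermediate $\delta$, we penalize downward movements instead of forbidding them. The penalty is the one used in the nearly-isotonic regression of Tibshirani, Hoefling and Tibshirani (2011).

**Proposition 5.** *Let Assumptions 3 and 4 hold. Suppose there are $0<b<a<1$ such that $q$ is nondecreasing on $[0,a]$ and $q(b)<q(a)\le q(v)$ for all $v\ge a$.*

*(i) For all sufficiently small $\delta>0$,*

$$
L(\delta)=\frac1m\max_t\ \{J(t)-\delta\,TV^-(t)\}, \tag{3.8}
$$

*where the maximum is over paths of bounded variation.*

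*(ii) Define*

$$
\psi(v)=\Gamma\Big(v,\max_{u\le v}q(u)\Big)-\pi_0(v),\qquad
\xi=[q(a)-q(b)]\inf_{y\in[q(b),q(a)],\ v\in[0,1]}g_1(y,v).
$$

*If $\sup\psi\le\xi$ and $\int_0^1\psi\,dv\le b\,\xi$, then (3.8) holds for every $\delta\in(0,1]$.*

The function $\psi$ measures, in probability mass, how far $q$ has dipped below its earlier maximum.

**Remark 3.** Propositions 4 and 5 also hold with $v$ replaced by $1-v$, so that ironing produces a nonincreasing path. In the structures that attain these bounds, every violator belongs to $NO$. Imposing threshold crossing on the always-observed alone would therefore not tighten them.

## 4 Numerical Illustration

**A sign reversal.** This example uses discrete outcomes and only Proposition 1. Let $P$ be uniform, and divide $[0,1]$ into $2n+1$ cells of length $h=1/(2n+1)$, numbered from one. The population has three groups.

| Group | Mass | Outcomes | Treatment choice |
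|---|---|---|---|
| $OO$ | $nh$ | $Y_0=1/2,\ Y_1=0$ | $V$ uniform on the even cells |
| $NO$ | $nh$ | $Y_1=1$ | $V$ uniform on the even cells |
| $NO$ violators | $h$ | $Y_1=0$ | Take-up rises linearly from 0 to 1 on each odd cell and falls back on each even cell |

On odd cells, the data show entrants with $S_0=0$ and $Y_1=0$. On even cells, the departing violators cancel the treated outcomes of the first group and the nonemployment of the second. The data there show entrants with $S_0=S_1=1$, $Y_0=1/2$ and $Y_1=1$.

These data satisfy every testable implication of threshold crossing. Under that model, the $ATE^{OO}$ is point-identified as $+1/2$. Its true value is $-1/2$, although the share $h$ of violators can be arbitrarily small. The path equal to 0 on odd cells and 1 on even cells has downward variation $n$, and $m=nh$. Proposition 1 gives the lower bound $1/2-hn/(nh)=-1/2$, which is attained.

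**A complete sensitivity curve.** Let selected outcomes be uniform on $(0,1)$ at every $v$, and let $\pi_1\equiv1$. Then $q=\pi_0$, and $\Lambda(q(v),v)-\Lambda(x,v)=(x-q(v))^2/2$ for $x\in[0,1]$.

Let $q$ interpolate linearly between $(0,0.1)$, $(0.45,0.55)$, $(0.55,0.45)$ and $(1,0.9)$. Proposition 5(ii) applies with $b=0.2$ and $a=0.35$. The optimal path lowers the peak and raises the trough by $\sqrt\delta$ until they meet. Hence

$$
L(0)-L(\delta)=\tfrac15\delta-\tfrac83\delta^{3/2}\quad\text{for }\delta\le1/400,
$$

and $L$ is constant thereafter. A single shallow dip costs very little.

**The design of BKP.** Take the conditional distributions listed in their Appendix C. With $x=\Phi^{-1}(v)$, the lower trimming path solves

$$
\tfrac12\Phi(q-5x)+\tfrac12\Phi(q+x)=\frac{\Phi(0.1\sqrt2-x)}{\Phi(0.5\sqrt2-x)} .
$$

At $x=0$, $0.5$ and $2$, the solutions are approximately $0.62$, $1.82$ and $-1.63$. Nonmonotone trimming paths thus arise even in this simple design.

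## 5 Extension: Discrete Instruments and Limited Support

Suppose that $P$ takes the values $0=p_0<\dots<p_K=1$, and that $\mathcal M(0)$ contains a structure with integrable outcomes. The law of $W_d$ given $p_{k-1}<V\le p_k$ in that structure is identified. Define $\mu_d^v$ to be this law on the $k$th cell. The trimming path is then a step function with values $q_1,\dots,q_K$.

**Proposition 6.** *In this setting, let Assumption 4 hold except for the continuity of $q$. For the $ATE^{OO}$, Proposition 2 and formula (3.6) remain true. In particular, $L(1)=L(0)$ if and only if $q_1,\dots,q_K$ is monotone.*

At least four propensity values are therefore needed for threshold crossing to matter here.

Now suppose that $P$ ranges only from $\underline p$ to $\overline p$. Assume that a share $\underline p$ of the population is always treated and a share $1-\overline p$ is never treated, with these labels included among the latent variables of Assumption 1. With a discrete instrument, this is the generalized monotonicity condition of Bai et al. (2024).

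The remaining individuals have the full-range propensity score $(P-\underline p)/(\overline p-\underline p)$. The contributions of the other two groups to the data are identified at the ends of the support and can be subtracted. Our results then apply to the remaining individuals, provided their distribution satisfies our assumptions. The share $\delta$ is measured among them, and their $ATE^{OO}$ is BKP's $LATE^{OO}(\underline p,\overline p)$.

## 6 Conclusion

Sample selection gives threshold crossing an identifying role that it does not have for ordinary average effects. Under our support and regularity conditions, the trimming path determines exactly when this happens and how quickly the bounds deteriorate. Researchers who compute BKP's bounds already compute this path, and can report it with them.

We have not obtained a formula for $L(\delta)$ at positive $\delta$ for nonmonotone paths outside the conditions of Propositions 4 and 5. There, Proposition 1 gives valid bounds and Proposition 2 gives the exact first-order loss. Inference and nonmonotone sample selection are also left open.

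## References

Bai, Y., S. Huang, S. Moon, A. M. Shaikh and E. J. Vytlacil (2024). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

Bai, Y., A. M. Shaikh and E. J. Vytlacil (2026). Quantifying identifying power on a common domain. arXiv:2612.35819.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Bartalotti, O., D. Kédagni and V. Possebom (2023). Identifying marginal treatment effects in the presence of sample selection. *Journal of Econometrics* 234. Numbering follows arXiv:2112.07014.

Frandsen, B., L. Lefgren and E. Leslie (2023). Judging judge fixed effects. *American Economic Review* 113.

Heckman, J. J. and E. J. Vytlacil (2001). Instrumental variables, selection models, and tight bounds on the average treatment effect. In *Econometric Evaluation of Labour Market Policies*.

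Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. Working paper.

Kamat, V. (2019). On the identifying content of instrument monotonicity. arXiv:1807.01661.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225.

Kolesár, M., J. L. Montiel Olea and J. Roth (2026). Evaluating counterfactual policies using instruments. arXiv:2512.24096.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. Working paper.

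Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.

Sigstad, H. (2024). Marginal treatment effects and monotonicity. arXiv:2404.03235.

Song, Y., F. R. Guo, K. C. G. Chan and T. S. Richardson (2024). The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510.

Tibshirani, R. J., H. Hoefling and R. Tibshirani (2011). Nearly-isotonic regression. *Technometrics* 53.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica* 70.

## Appendix A: Proofs

### A.1 Constructing Structures with Violators

All sharpness arguments use one construction. In it, $\lambda^v$ is the net flow of violators into treatment at propensity $v$.

**Lemma 2.** *Let $(\lambda^v)_{v\in[0,1]}$ be a measurable family of signed measures with integrable total variation. Suppose they are concentrated on a common bounded set of values of $W$ with $S_1\ge S_0$. Let $\lambda_d^v$ be the marginal for $W_d$, let $\Xi_p=\int_0^p\lambda^v\,dv$, and let $t$ be bounded and Borel. Suppose that:*

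*(a) $0\le\Xi_p\le\Xi_1$ for all $p$, and $\Xi_1$ has mass at most $\delta$;*

*(b) $\nu_d^v:=\mu_d^v-\lambda_d^v\ge0$ for $d=0,1$ and almost every $v$;*

*(c) $\nu_1^v[S_1=1,\,Y_1\le t(v)]=\nu_0^v[S_0=1]$ for almost every $v$.*

*Then some structure in $\mathcal M(\delta)$ satisfies*

$$
m_w\theta_w=J_w(t)+\int_0^1w(v)\,\lambda^v[R(t(v))]\,dv. \tag{A.1}
$$

*Proof.* The measures $\nu_0^v$ and $\nu_1^v$ have the same total mass. Couple the two parts that appear in (c) independently. Couple the rest of $\nu_1^v$ with the rest of $\nu_0^v$, which is an atom at $W_0=(0,0)$. Under the resulting measure $\gamma^v$, we have $S_1\ge S_0$ and $R(t(v))=0$.

On $\{T=0\}$, give $(V,W)$ the measure $dv\,\gamma^v$ and set $D=\mathbb 1\{V\le P\}$. On $\{T=1\}$, give $W$ the measure $\Xi_1$, set $V=0$, and set

$$
D=\mathbb 1\{A\le (d\Xi_P/d\Xi_1)(W)\},
$$

where $A$ is an independent uniform variable. By (a), the density has a jointly measurable version with values in $[0,1]$. The masses of the two groups add to one. Draw $Z$ independently from its observed law, with $P$ the observed propensity function of $Z$.

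Given $Z$, the measure of $W$ is $\int_0^P(\gamma^v+\lambda^v)\,dv$ on $\{D=1\}$ and $\int_P^1(\gamma^v+\lambda^v)\,dv$ on $\{D=0\}$. The marginals of $\gamma^v+\lambda^v$ are $\mu_0^v$ and $\mu_1^v$. Hence (2.1) holds and the structure lies in $\mathcal M(\delta)$.

By Fubini's theorem, $\mathbb E[\Omega\tau]=\int_0^1w(v)(\gamma^v+\lambda^v)[\tau]\,dv$. Applying (3.1) at $x=t(v)$ gives (A.1). ∎

We record three observations.

1. Taking $\lambda=0$ and $t=q$, together with Proposition 1, recovers (3.2).
2. If $\lambda^v$ is concentrated on $NO$, then (b) needs checking only for $d=1$. Indeed, $\nu_0^v=\mu_0^v$ on $\{S_0=1\}$, and by (c) its atom at $(0,0)$ has the mass of a part of $\nu_1^v$.
3. Replacing $v$ by $1-v$ replaces $\Xi_p$ by $\Xi_1-\Xi_{1-p}$, which preserves (a). With (3.5), this gives the reflected statements in Remark 3.

### A.2 Proof of Proposition 2

Proposition 1 with $t=q$ gives $L_w(0)-L_w(\delta)\le\delta\rho_w(q)/m_w$ for every $\delta$.

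For the reverse inequality, fix a number $\rho'<\rho_w(q)$. By (3.3), there are $y$, $\sigma$ and $u_0<\dots<u_{2j}$ with $\sum_i(-1)^ir_{y,\sigma}(u_i)<-\rho'$. By continuity, we may take all $u_i$ in $(0,1)$.

For $h>0$, let $\beta$ be the following law of $W$. Set $S_1=1$ and let $Y_1$ be uniform on $[y-h,y+h]$. If $\sigma=1$, set $S_0=1$ and $Y_0=Y_1$. If $\sigma=-1$, set $S_0=0$. Let

$$
\chi(v)=\frac1{2h}\sum_{i=0}^{2j}(-1)^i\,\mathbb 1\{|v-u_i|\le h\}.
$$

Fix $h$ small enough that these intervals are disjoint subsets of $[0,1]$, that $[y-h,y+h]\subset\mathcal Y$, and that

$$
\int_0^1w(v)\chi(v)\,\beta[R(q(v))]\,dv<-\rho'. \tag{A.2}
$$

Take $\lambda^v=\delta\chi(v)\beta$. Since $\int_0^p\chi$ lies in $[0,1]$ and equals one at $p=1$, condition (a) holds. Condition (b) holds for small $\delta$, because both densities are bounded away from zero on $[y-h,y+h]\times[0,1]$ and $1-\pi_0\ge\pi_1-\pi_0$.

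For (c), consider

$$
x\mapsto\nu_1^v[S_1=1,\,Y_1\le x]-\nu_0^v[S_0=1].
$$

This function is continuous and nondecreasing, and it differs from $\Gamma(v,x)-\pi_0(v)$ by at most $\delta/(2h)$. The density $g_1$ is bounded away from zero near the range of $q$. For small $\delta$, the function therefore has a smallest zero $t_\delta(v)$, which is Borel in $v$, and $\sup_v|t_\delta(v)-q(v)|=O(\delta)$.

We have $J_w(t_\delta)\le J_w(q)$, and $R$ is 1-Lipschitz. Thus (A.1) and (A.2) give

$$
m_wL_w(\delta)\le J_w(q)-\delta\rho'+O(\delta^2).
$$

Letting $\delta\downarrow0$ and then $\rho'\uparrow\rho_w(q)$ proves the limit. The remaining claims follow from the first inequality of this proof and the fact that $L_w$ is nonincreasing. ∎

### A.3 Proof of Proposition 3

*(i)* Let $M=\max q$ and consider $\sigma=1$. Taking $y=M$ gives

$$
TV^-(r_{M,1})-r_{M,1}(0)=TV^+(q)-[M-q(0)].
$$

This proves (3.6) if $q$ has infinite variation. Otherwise, take any $y$. We have $r_{y,1}=y-q\wedge y$. The functions $q\wedge y$ and $(q-y)_+$ are nondecreasing transformations of $q$ that sum to $q$, so their upward variations add. Also, $TV^+((q-y)_+)\ge(M-y)_+-(q(0)-y)_+$. Hence

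$$
\begin{aligned}
TV^-(r_{y,1})-r_{y,1}(0)&=TV^+(q)-TV^+((q-y)_+)-(y-q(0))_+\\
&\le TV^+(q)+q(0)-\max\{M,y\}.
\end{aligned}
$$

So $y=M$ is optimal. Applying the same argument to $-q$ handles $\sigma=-1$ and proves (3.6).

Both terms in (3.6) are nonnegative. Their sum is the total variation of $q$ minus $(\max q-\min q)$, which vanishes exactly when $q$ is monotone. Proposition 2 now gives the comparison of $L(1)$ with $L(0)$.

If $q$ is constant, then $L^{\rm Lee}=L(0)$. Otherwise, let $x$ be the best constant path. The function $\pi_0(v)-\Gamma(v,x)$ is not almost everywhere zero, so its integral over some $[p,1]$ is nonzero. For small $\varepsilon$ of the appropriate sign, the monotone path $x+\varepsilon\mathbb 1_{[p,1]}$ has a strictly larger value of $J$. Remark 1 gives $L(1)>L^{\rm Lee}$.

*(ii)* If $q$ is constant, every $r_{y,\sigma}$ is nonnegative and monotone, so $\rho_w(q)=0$.

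Suppose $q$ is not constant. For the $ATT^{OO}$, $w$ is positive on $[0,1)$ and $w(1)=0$. Choose $u_0<u_1<u_2=1$ with $q(u_0)\ne q(u_1)$. Set $y=q(u_0)$ and choose $\sigma$ so that $r_{y,\sigma}(u_1)>0$. The alternating sum in (3.3) equals $r_{y,\sigma}(u_1)$, so $\rho_w(q)>0$. For the $ATU^{OO}$, argue in the same way with $0=u_0<u_1<u_2$ and $y=q(u_2)\neq q(u_1)$.

*(iii)* Here $w(0)=w(1)=0$. Take $u_0=0$, $u_2=1$, a point $u_1$ with $w(u_1)>0$, and $y\ne q(u_1)$. For one choice of $\sigma$, the alternating sum is positive.

In both (ii) and (iii), Proposition 2 completes the proof. ∎

### A.4 The Ironing Problem

Integration by parts gives the following inequality. If $f$ has bounded variation on $[a,1]$, and $\zeta:[a,1]\to[0,\eta]$ is Lipschitz and vanishes at both ends, then

$$
\int_a^1f\zeta'\,dv\le\eta\,TV^-(f). \tag{A.3}
$$

In this subsection, variations are taken over $[a,1]$.

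**Lemma 3.** *Let Assumptions 3 and 4 hold, and fix $a\in[0,1)$ and $\delta\in(0,1]$. The functional*

$$
\int_a^1\Lambda(t(v),v)\,dv-\delta\,TV^-(t)
$$

*has a maximizer $t$ of bounded variation with $\min_{[a,1]}q\le t(v)\le\max_{[a,v]}q$. Define*

$$
s(v)=\Gamma(v,t(v))-\pi_0(v),\qquad H(p)=\int_p^1s\,dv .
$$

*Then*

$$
H(a)=0,\qquad 0\le H\le\delta,\qquad \int_a^1ts\,dv=-\delta\,TV^-(t). \tag{A.4}
$$

*If $\delta=1$, then $t$ is nondecreasing.*

*Proof.* Clipping $t$ to the stated limits moves it toward $q$. It does not increase $TV^-$, because both limits are nondecreasing in $v$. A maximizing sequence can thus be taken uniformly bounded, and the penalty bounds its variation. Helly's selection theorem gives a pointwise convergent subsequence. Its limit is a maximizer, by dominated convergence and lower semicontinuity of $TV^-$.

The derivative of the integral term in a bounded direction $\varphi$ is $-\int s\varphi$. Adding a constant leaves the penalty unchanged, so $H(a)=0$. Adding $\varepsilon\mathbb 1_{[p,1]}$ does not increase $TV^-$ when $\varepsilon>0$, and increases it by at most $|\varepsilon|$ when $\varepsilon<0$. This gives $0\le H(p)\le\delta$. Multiplying $t$ by $1+\varepsilon$ gives the last equality in (A.4).

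Finally, (A.3) with $\zeta=H$ yields $\delta\,TV^-(t)\le(\max H)\,TV^-(t)$. Since $s<1$, we have $\max H<1$. Hence $TV^-(t)=0$ when $\delta=1$. ∎

### A.5 Proof of Proposition 4

Validity follows from Remark 1. For sharpness, apply Lemma 3 with $a=0$ and $\delta=1$. The maximizer is nondecreasing, so it is $\bar q$, and $\int\bar qs\,dv=0$.

Let $\eta=\int s_+\,dv=\int s_-\,dv<1$. If $\eta=0$, then $\bar q=q$ almost everywhere and (3.2) applies. Otherwise, we construct three switching points and an outcome for each violator.

Since $H\ge0$, the density $s_+/\eta$ stochastically dominates $s_-/\eta$. The quantile coupling gives variables $U_1\le U_2$ with densities $s_-/\eta$ and $s_+/\eta$. We have

$$
\eta\,\mathbb E[\bar q(U_2)-\bar q(U_1)]=\int\bar qs\,dv=0 .
$$

As $\bar q$ is nondecreasing, $\bar q(U_1)=\bar q(U_2)$ almost surely.

Given $(U_1,U_2)$, draw $X$ with density

$$
g_1(y,U_2)\,\mathbb 1\{q(U_2)<y\le\bar q(U_2)\}\,/\,s_+(U_2).
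$$

Let $N(y)$ and $N'(y)$ be the left and right sides of (3.7). Then $X$ has density $N/\eta$. Given $(U_1,U_2,X)$, draw $U_0$ with density

$$
g_1(X,v)\,\mathbb 1\{\bar q(v)<X\}\,/\,N'(X).
$$

This is well defined by (3.7). Almost surely,

$$
\bar q(U_0)<X\le\bar q(U_1)=\bar q(U_2), \tag{A.5}
$$

and therefore $U_0<U_1\le U_2$.

Let $W$ be the $NO$ type with $Y_1=X$. Define $\lambda$ by

$$
dv\,\lambda^v=\eta\,\{\mathrm{Law}(U_0,W)-\mathrm{Law}(U_1,W)+\mathrm{Law}(U_2,W)\}.
$$

Then $\Xi_p(B)=\eta\,\mathbb P[W\in B,\ p\in[U_0,U_1)\cup[U_2,1]]$, so (a) holds.

The two positive terms of $\lambda_1^v$ have densities

$$
g_1(y,v)\,\mathbb 1\{y>\bar q(v)\}\,N(y)/N'(y)\qquad\text{and}\qquad g_1(y,v)\,\mathbb 1\{q(v)<y\le\bar q(v)\},
$$

with $0/0=0$. Their supports are disjoint, and each is at most $g_1$ by (3.7). Thus $\nu_1^v\ge0$. By (A.5),

$$
\nu_1^v[S_1=1,\,Y_1\le\bar q(v)]=\Gamma(v,\bar q(v))+s_-(v)-s_+(v)=\pi_0(v).
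$$

This is (c), and (b) follows from the second observation after Lemma 2.

The last term of (A.1) is

$$
\eta\,\mathbb E\big[(\bar q(U_0)-X)_+-(\bar q(U_1)-X)_++(\bar q(U_2)-X)_+\big],
$$

which vanishes by (A.5). The structure attains $J(\bar q)/m$. ∎

### A.6 Proof of Proposition 5

Proposition 1 and (3.5) show that $mL(\delta)\ge J(t)-\delta\,TV^-(t)$ for every path $t$. It suffices to find one path for which a structure attains this value.

Let $t$, $s$ and $H$ be given on $[a,1]$ by Lemma 3, and let $\eta=\max H\le\delta$. Extend $t$ by $q$ on $[0,a)$. This adds no downward variation, because $t\ge q(a)$ on $[a,1]$. Extend $s$ by $\eta/b$ on $[0,b]$ and by zero on $(b,a)$.

*Step 1: attainment when $s\le\xi$ almost everywhere.* Let $\beta$ be the $NO$ law with $Y_1$ uniform on $[q(b),q(a)]$, and take $\lambda^v=s(v)\beta$.

The integral $\int_0^ps\,dv$ rises to $\eta$ on $[0,b]$, stays there until $a$, and equals $\eta-H(p)$ for $p\ge a$. So (a) holds. The inequality $s\le\xi$ gives $\nu_1^v\ge0$.

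On $[0,b]$, the law $\beta$ puts no mass below $t(v)=q(v)$. On $(b,a)$, $\lambda^v=0$. On $[a,1]$, all the mass of $\beta$ lies below $t(v)$, and $\Gamma(v,t(v))-s(v)=\pi_0(v)$. Hence (c) holds, and so does (b).

By (A.4), the last term of (A.1) is

$$
\int_a^1s(v)\{t(v)-\beta[Y_1]\}\,dv=-\delta\,TV^-(t),
$$

as required.

*Step 2: part (ii).* Lemma 3 gives $s\le\psi$ on $[a,1]$. Thus $s\le\xi$ there, and $\eta\le\int\psi\,dv\le b\xi$. Step 1 applies for every $\delta$.

*Step 3: part (i).* If $\delta\le b\xi$, then $s\le\xi$ on $[0,a)$. It remains to bound $s$ on $[a,1]$.

By Assumption 4, there are $\varepsilon>0$ and $c>0$ such that, for all $v$,

$$
c\le\Gamma(v,q(v)+\varepsilon)-\pi_0(v)\le\Gamma(v,q(v)+2\varepsilon)-\pi_0(v)\le\xi .
$$

Choose a right-continuous step function $u$ on $[a,1]$, with finitely many jumps, all interior, such that $q+\varepsilon\le u\le q+2\varepsilon$. Let $\zeta$ interpolate linearly between the value one at the downward jumps of $u$ and the value zero at its upward jumps and at both endpoints. Then $\int u\zeta'=TV^-(u)$. Neither $u$ nor $\zeta$ depends on $\delta$.

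The map $(x,x')\mapsto(x-x')_+$ is submodular. Summing over partitions gives

$$
TV^-(t\wedge u)+TV^-(t\vee u)\le TV^-(t)+TV^-(u).
$$

Applying (A.3) to $t\vee u$, we obtain

$$
TV^-(t\wedge u)-TV^-(t)\le\int_a^1(u-t\vee u)\zeta'\,dv\le\|\zeta'\|_\infty\int_a^1(t-u)_+\,dv .
$$

On the other hand, replacing $t$ by $t\wedge u$ raises $\int_a^1\Lambda\,dv$ by at least $c\int_a^1(t-u)_+\,dv$. If $\delta\|\zeta'\|_\infty<c$, optimality of $t$ forces $t\le u$ almost everywhere. Then $s\le\xi$ almost everywhere, and Step 1 applies. ∎

### A.7 Proof of Proposition 6

Equation (2.1) holds with the piecewise constant $\mu_d^v$. Lemma 1 holds at $p_0,\dots,p_K$, with the two endpoints replacing the limits.

Let $t$ equal $t_k$ on the $k$th cell. Multiply (3.1) at $x=t_k$ by $e(p_k,U)-e(p_{k-1},U)$, sum over $k$ and take expectations. Since $e(p_0,U)=0$ and $e(p_K,U)=1$ almost surely,

$$
m\theta=J(t)+\mathbb E\Big[\sum_{k=1}^KR(t_k)\{e(p_k,U)-e(p_{k-1},U)\}\Big].
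$$

The vertex argument of Subsection 3.3 bounds the last term below by $-\delta\rho(t)$. This is Proposition 1 for such paths, including $q$.

For $\Omega=1$, Lemma 2 does not use the density of $P$. The proof of Proposition 2 needs only that $q$ has compact range in $\mathcal Y$ and is continuous at the points $u_i$. These points can be moved into the interiors of their cells without changing their order or the alternating sum. The proof of (3.6) needs only that $q$ attains its extrema. All three arguments therefore apply. ∎
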